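# Covering Nodes by Long Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a cycle long if it has at least $k$ edges, where $k\ge3$ is fixed. Deciding whether the nodes of a directed graph can be partitioned into long cycles is NP-complete. We ask how many nodes can be covered by disjoint long cycles in polynomial time. For every fixed $\varepsilon>0$, we give a factor $k+\varepsilon$ approximation algorithm for directed and undirected graphs.

The algorithm rests on a second result: for fixed $k$ and nonnegative edge weights, finding a long cycle of minimum mean weight has a polynomial time approximation scheme (PTAS).

For directed graphs and every fixed $k\ge 3$, we also prove two lower bounds. The minimum mean problem is NP-hard already with weights one and two, and the covering problem has no PTAS unless P = NP.

## 1 Introduction

Throughout, graphs are loopless, paths and cycles are simple, and $k\ge3$ is fixed. A cycle is *long* if it has at least $k$ edges and *short* otherwise. A *$k$-cycle packing* is a set of node-disjoint long cycles. If it covers all $n$ nodes, it is a *$k$-cycle cover*.

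Bläser and Siebert [5] showed that deciding whether a directed graph has a $k$-cycle cover is NP-complete. They relaxed the problem by allowing nonedges at a higher price, so that a solution consists of long cycles and paths of the graph. Such a solution may be nearly optimal without containing a single cycle of the graph.

We study the relaxation in which the cycles must be real, but nodes may be left out. **Max-$k$-DCP** asks for a $k$-cycle packing of a directed graph that covers as many nodes as possible. **Max-$k$-UCP** is the undirected version.

Improving a packing leads to a second problem. The *mean* of a cycle is its weight divided by its number of edges. Given a directed graph with nonnegative rational edge weights, **Mean-$k$-DC** asks for a long cycle of minimum mean, if a long cycle exists.

### 1.1 Previous results

For the relaxation with nonedges, [5] gives the ratios $4/3$ in directed and $7/6$ in undirected graphs, for every $k$. Further algorithms and hardness results are due to Bläser and Manthey [4] and Manthey [14]. Noguchi and Terao [15] recently gave a PTAS for simple 2-matchings without triangles and squares. All these objectives give credit for paths, so the results do not carry over to packings.

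The closest problem we know is that of covering the most nodes of an undirected graph by disjoint *paths* with at least $k$ nodes. Gong et al. [10] approximate it within $0.4394k+O(1)$. They use the fact that a long path can be cut into long paths with fewer than $2k$ nodes each. Cycles cannot be cut, and an optimal packing may be one Hamiltonian cycle. A single long directed cycle can be found in polynomial time [8]. We know of no earlier constant factor approximation for Max-$k$-DCP, even for $k=3$ and Hamiltonian graphs.

Without a length restriction, minimum mean cycles can be found in polynomial time, both in directed graphs (Karp [11]) and in undirected graphs (Babenko and Karzanov [3]). Arkin and Papadimitriou [2] proved that detecting a negative cycle in a mixed graph is NP-complete. This is essentially the exact problem for $k=3$. We know of no earlier approximation result for Mean-$k$-DC.

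### 1.2 Our results

For every fixed $k\ge3$, we prove the following.

- Mean-$k$-DC has a deterministic PTAS (Theorem 1).
- For every fixed $\varepsilon>0$, Max-$k$-DCP and Max-$k$-UCP can be approximated within $k+\varepsilon$ in polynomial time (Theorem 2).
- Mean-$k$-DC is NP-hard with weights one and two (Theorem 3).
- Unless P = NP, Max-$k$-DCP has no PTAS, even on graphs that have a $k$-cycle cover (Theorem 4).

The obstacle is that a closed walk of small mean may run along a cheap bidirected path and later run back. Most of the walk then falls apart into 2-cycles, so we have to search among simple paths of unbounded length. We show that it suffices to compete with *taut* paths, and that every taut path can be split by a set from one polynomial size family (Lemma 1). That lemma is our main technical contribution.

Several ingredients are borrowed. The telescoping of ball volumes over scales comes from region growing, see Seymour [17] and Fakcharoenphol, Rao, and Talwar [7]. The roundtrip metric is due to Cowen and Wagner [6]. Keeping two halves of a path disjoint by confining them to complementary sets is the idea of divide-and-color [12]. Dynamic programs over polynomially many regions also appear in recent work on disjoint shortest paths [1, 13] and longest paths [18]. Section 3 adapts minimum mean cycle cancelling [9].

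## 2 An approximation scheme for long cycles of minimum mean

Let $0<\varepsilon\le1$ and put $\delta=\varepsilon/4$ and $q=\lceil140k/\delta\rceil$. Logarithms are binary. Figure 1 summarizes the algorithm, and the following paragraphs explain its steps.

> **Input:** a directed graph $G$ with nonnegative edge weights $w$.
> **Output:** a long cycle, if there is one.
>
> 1. For each guess described below, build the graph $H$ with costs $c$, and carry out steps 2 and 3.
> 2. List all cycles of $H$ with at most $q$ edges.
> 3. Compute the paths of Lemma 2. Close each of them, if possible, by a return path with the fewest edges. Decompose the closed walk into cycles and list them.
> 4. Among all listed cycles, return a long cycle of $G$ of smallest mean.
>
> **Fig. 1.** The algorithm for Mean-$k$-DC.

**Normalizing the weights.** Let $Z^*$ be an optimal long cycle and $\mu$ its mean. We guess the largest weight $W$ on $Z^*$ and delete all heavier edges. If $W>0$, then $W/n\le\mu\le W$. We guess one of the numbers $W/2^i$, $0\le i\le\lceil\log n\rceil$, that lies in $[\mu,2\mu]$, and divide all weights by it. Now either all weights are zero, or $1/2\le\mu\le1$ and all weights are at most $2n$.

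We obtain $H$ by subdividing each edge $e$ into $1+\lfloor w(e)\rfloor$ edges that share its weight equally. The graph $H$ has $N=O(n^3)$ nodes. Let $\nu(e)=1$ if the edge $e$ of $H$ ends in a node of $G$, and $\nu(e)=0$ otherwise. Every edge of $H$ satisfies
$$0\le w(e)\le1,\qquad \nu(e)+2w(e)\ge1. \tag{1}$$
A cycle $Z$ of $H$ corresponds to a cycle of $G$ with $\nu(Z)$ edges. We call $Z$ long if $\nu(Z)\ge k$.

Finally, we guess the multiple $\lambda$ of $\delta$ with $\mu<\lambda\le\mu+\delta$, and define the *cost* $c=w-\lambda\nu$. Since $\lambda\le2$, edge costs lie in $[-2,1]$, and every short cycle has cost greater than $-2k$. Moreover, $c(Z^*)<0$.

**Taut paths.** Let $d(u,v)\in\mathbb N\cup\{\infty\}$ be the least number of edges on a path from $u$ to $v$ in $H$. Define the *lens*
$$L(u,v,\rho)=\{z: d(u,z)+d(z,v)\le\rho\}.$$
For a path $x_0,\dots,x_\ell$, write $\Lambda[s,t]=L(x_s,x_t,t-s)$. This set contains every path with $t-s$ edges from $x_s$ to $x_t$. It grows when the interval grows, and $\Lambda[s,s]=\{x_s\}$.

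The path is *taut* if
$$L(x_s,x_t,\rho)\cap L(x_{s'},x_{t'},\rho)=\emptyset$$
for all $s\le t<s'\le t'$ and all integers $\rho\ge\max\{t-s,\,t'-s'\}$ with $q\rho<s'-t$. Subpaths of taut paths are taut.

**Separating sets.** Put $Q=20q$ and $M=4Q$. Let $0\le\sigma<\ell$.

- A *left* interval $[s,t]\subseteq[0,\sigma]$ is *remote* if $M(t-s)\le\sigma-t$.
- A *right* interval $[s,t]\subseteq[\sigma+1,\ell]$ is *remote* if $M(t-s)\le s-\sigma-1$.

Single positions are always remote. A node set $X$ *separates* the path at $\sigma$ if it contains $\Lambda[s,t]$ for every remote left interval and is disjoint from $\Lambda[s,t]$ for every remote right interval.

**Lemma 1.** *In time $N^{O(q\log q)}$ one can compute a family $\mathcal F$ of node sets with the following property. Every taut path $x_0,\dots,x_\ell$ with $\ell\ge4$ is separated by some $X\in\mathcal F$ at some $\sigma$ with $\ell/4\le\sigma<3\ell/4$.*

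*Proof.* We construct $X$ from the path, and then show that it has a description of $O(q\log q\log N)$ bits.

*Centres and prices.* The roundtrip distance $d(u,v)+d(v,u)$ is symmetric and satisfies the triangle inequality. Let $B(y,r)$ be the closed ball of radius $r$ around $y$ in this distance. A *scale* is a power of two $r$ with $1\le r\le N$.

For each scale $r$, scan the nodes by nonincreasing $|B(y,r)|$. Make $y$ a *centre* if $B(y,r)$ is disjoint from the radius $r$ balls of all earlier centres. Then every node $y$ has a centre $\gamma_r(y)$ at roundtrip distance at most $2r$ with $|B(\gamma_r(y),r)|\ge|B(y,r)|$.

Let $K=5Q^2$. Relative to a node $v$, the *price* of a centre $\gamma$ of scale $r$ is
$$\log\frac{|B(v,Kr)|}{|B(\gamma,r)|}$$
if $B(\gamma,r)\subseteq B(v,Kr)$, and infinite otherwise. Prices are nonnegative. The balls of the centres are disjoint, so for fixed $v$ and $r$,
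$$\sum_\gamma2^{-\mathrm{price}(\gamma)}\le1. \tag{2}$$
Put $g(y,r)=\log\bigl(|B(y,2Kr)|/|B(y,r)|\bigr)$ and $h=\lceil\log 2K\rceil$. By telescoping, every node $y$ satisfies
$$\sum_r g(y,r)\le h\log N. \tag{3}$$

*Choosing a position.* Call a scale $r$ *low* if $4Qr\le\ell/8$. For an integer $\tau\in[3\ell/8,5\ell/8]$, define the *landmarks*
$$y_{r,i}=x_{\max\{0,\,\tau-ir\}},\qquad Q\le i\le2Q+1.$$
There are at least $\lfloor\ell/4\rfloor\ge(\ell+1)/8$ choices of $\tau$. For fixed $i$ and low $r$, different choices give different landmarks. Averaging (3) over the path, we can therefore fix $\tau$ such that
$$\sum_{r\text{ low}}\ \sum_i g(y_{r,i},r)\le\beta:=8(Q+2)h\log N. \tag{4}$$

Let $v=x_\tau$. Call a low scale $r$ *open* if $d(x_{\tau+p},x_{\tau-p})>Qp$ for $p=4Qr$.

Suppose $r$ is low and not open. Then $v$ and each landmark $y=y_{r,i}$ lie on a common closed walk with at most $(4Q^2+8Q)r$ edges. Hence
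$$B(\gamma_r(y),r)\subseteq B(v,Kr)\subseteq B(y,2Kr),$$
and the price of $\gamma_r(y)$ relative to $v$ is at most $g(y,r)$.

We will repeatedly use the following consequence of tautness, valid for any $\sigma$.

(∗) Let $[s',t']$ be a remote right interval, let $s\le t\le\sigma$, and let $\rho\ge t-s$ be an integer with $q\rho<s'-t$. Then $L(x_s,x_t,\rho)\cap\Lambda[s',t']=\emptyset$.

Indeed, remoteness gives $q(t'-s')<s'-t$, so tautness applies with radius $\max\{\rho,t'-s'\}$.

*The inner part.* We choose a power of two $r_0$, a position $\sigma$, and a set $Y$ such that:

- (a) no low scale $r\ge r_0$ is open, $|\sigma-\tau|\le Qr_0/2$, and $\ell/4\le\sigma<3\ell/4$;
- (b) $Y\supseteq\Lambda[s,t]$ for every remote left interval with $t>\tau-Qr_0$;
- (c) $Y\cap\Lambda[s',t']=\emptyset$ for every remote right interval.

If no scale is open, take $r_0=1$, $\sigma=\tau$, and $Y=\{x_t:t\ge0,\ \tau-Q<t\le\tau\}$. The intervals in (b) are single positions, and (c) follows from (∗) with $\rho=0$.

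Otherwise, let $r_1$ be the largest open scale. Put $p=4Qr_1$ and $r_0=8r_1$, so that $Qr_0=2p$. Define
$$\varphi(z)=\min\{d(z,x_{\tau-p}),\,Qp\},\qquad\psi(t)=\varphi(x_t)-t.$$
We have $\varphi(u)\le d(u,u')+\varphi(u')$ for all nodes $u,u'$. Thus $\psi$ drops by at most two in each step. Since $r_1$ is open, $\psi(\tau+p)-\psi(\tau-p)=(Q-2)p$.

Consider the range $J=[\tau-3p,\ \min\{\ell,\tau+(4q+1)p\}]\subseteq[0,\ell]$. On $J$, the function $\psi$ crosses at most $(8q+8)p<(Q-2)p$ half-integers downwards. So some half-integer $\theta$ between $\psi(\tau-p)$ and $\psi(\tau+p)$ is never crossed downwards on $J$. Consequently, there is a $\sigma$ with $\tau-p\le\sigma<\tau+p$ such that, for $t\in J$,
$$\psi(t)<\theta\quad\text{if }t\le\sigma,\qquad\psi(t)>\theta\quad\text{if }t>\sigma.$$
Since $p\le\ell/8$, property (a) holds. Let
$$Y=\{z\in\Lambda[\tau-3p,\sigma]:\varphi(z)<\theta+\sigma\}.$$

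An interval as in (b) has $t>\tau-2p$ and $t-s\le3p/M\le p$, so it lies in $[\tau-3p,\sigma]$. Every $z\in\Lambda[s,t]$ satisfies
$$\varphi(z)\le(t-s)+\varphi(x_t)<(t-s)+\theta+t\le\theta+\sigma.$$
This proves (b).

For (c), if $s'>\sigma+4qp$, apply (∗) to $[\tau-3p,\sigma]$ with $\rho=4p$. Otherwise $s'\in J$, and every $z\in\Lambda[s',t']$ satisfies
$$\varphi(z)\ge\varphi(x_{s'})-(t'-s')>\theta+s'-(t'-s')>\theta+\sigma.$$
This proves (c).

*The outer part.* For scales $r\ge r_0$, let $z_{r,i}=\gamma_r(y_{r,i})$ if $r$ is low, and $z_{r,i}=y_{r,i}$ otherwise. Define
$$X=Y\cup\bigcup L(z_{r,i+2},z_{r,i},6r),$$
where the union is over all scales $r\ge r_0$ and all $i$ with $Q\le i<2Q$ and $ir\le\tau$. The triangle inequality gives
$$L(y_{r,i+2},y_{r,i},2r)\subseteq L(z_{r,i+2},z_{r,i},6r)\subseteq L(y_{r,i+2},y_{r,i},10r). \tag{5}$$

Let $[s,t]$ be a remote left interval not covered by (b). Choose $r\ge r_0$ and $Q\le i<2Q$ with $ir\le\tau-t<(i+1)r$. By (a), $\sigma-t\le Mr$, and so $t-s\le r$. The interval therefore lies between the positions of $y_{r,i+2}$ and $y_{r,i}$. The first inclusion in (5) gives $\Lambda[s,t]\subseteq X$.

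Next, (a) gives $\sigma-(\tau-ir)\ge Qr/2=10qr$ for every lens in the union. By the second inclusion in (5) and by (∗) with $\rho=10r$, these lenses avoid $\Lambda[s',t']$ for all remote right intervals. Together with (c), this shows that $X$ separates the path at $\sigma$.

*Counting.* At most five scales with $Qr\le\ell$ are not low. So $X$ is determined by the following data:

- the numbers $\ell,\tau,r_0$ and, if there is an open scale, $p,\sigma,\theta$, each with $N^{O(1)}$ possible values;
- $O(q)$ nodes, namely $v$, the nodes that define $Y$, and the landmarks used at scales that are not low;
- the sequence of centres $z_{r,i}$ for the low scales $r\ge r_0$.

By (a) and (4), the last sequence has total price at most $\beta$ relative to $v$. By (2), there are at most $2^\beta=N^{O(q\log q)}$ such sequences. The same bound holds for their prefixes of any given length, so backtracking lists them in time $N^{O(q\log q)}$. Let $\mathcal F$ consist of all sets defined by such data. ∎

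**Dynamic programming.** A path *matches* another path if it has the same first node, the same last node, the same number of edges, and no larger cost.

**Lemma 2.** *With $N^{O(q\log^2q)}$ arithmetic operations, one can compute a list of paths that contains a matching path for every taut path of $H$.*

*Proof.* Let $\kappa=1+\lfloor\log_{4/3}(M+1)\rfloor$. Let $\mathcal U$ consist of all intersections of at most $2\kappa$ sets, each of which is a member of $\mathcal F$ or the complement of one. The empty intersection is the set of all nodes.

We compute lists $\mathcal P_0,\dots,\mathcal P_{N-1}$ in this order. For $m<4$, the *candidates* for $\mathcal P_m$ are all paths with $m$ edges. For $m\ge4$, they are the paths with $m$ edges obtained by joining two node-disjoint paths from earlier lists by an edge. For all nodes $u,v$ and all $U\in\mathcal U$, we put into $\mathcal P_m$ one cheapest candidate that runs from $u$ to $v$ inside $U$, if there is one. This takes the stated time.

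Fix a taut path $x_0,\dots,x_\ell$. Split $[0,\ell]$ recursively by Lemma 1 until all intervals have fewer than four edges. In the resulting binary tree, each child has at least a quarter of the positions of its parent.

Let $I=[s,t]$ be an interval in the tree. Each proper ancestor assigns a *side* to $I$: its separating set if $I$ lies left of its split, and the complement otherwise. We claim that $I$ is remote from the splits of all but at most $2\kappa$ of these ancestors.

Let $\sigma_1>\sigma_2>\cdots$ be the ancestors' splits to the left of $I$, and let $n_j=t-\sigma_j$. Then $n_1\ge t-s+1$. The ancestor split at $\sigma_j$ has at least $n_j$ positions in its right child, and hence at least $n_j/3$ in its left child. All of these lie to the right of $\sigma_{j+1}$. Thus $n_{j+1}\ge4n_j/3$. If $I$ is not remote from $\sigma_j$, then $n_j<(M+1)(t-s+1)$, which forces $j\le\kappa$. Splits to the right of $I$ are symmetric, and the claim follows.

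Let $U_I\in\mathcal U$ be the intersection of the sides assigned by the ancestors from whose splits $I$ is not remote. We show by induction that $\mathcal P_{t-s}$ contains a path that matches $x_s,\dots,x_t$ and lies in all sides assigned to $I$.

First, some candidate has these properties. If $I$ is a leaf, take $x_s,\dots,x_t$ itself, using that single positions are remote. Otherwise, take the paths found for the two children and join them by the edge at the split. They are disjoint, because $I$ assigns complementary sides to its children.

This candidate lies in $U_I$. So the path stored for $(x_s,x_t,U_I)$ also matches $x_s,\dots,x_t$. The stored path lies in $U_I$ and in $\Lambda[s,t]$, and $\Lambda[s,t]$ is contained in all remaining sides by remoteness. This completes the induction, and the root gives the lemma. ∎

**Analysis.** The optimal cycle need not be taut. However, there is always either a small solution or a cheap taut path that is easy to close.

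**Lemma 3.** *For the correct guesses, $H$ contains a long cycle of negative cost with at most $q$ edges, or a taut path $P$ from some node $u$ to some node $v$ with $m\ge q$ edges such that*
$$c(P)\le7km/q\qquad\text{and}\qquad d(v,u)\le3m/q.$$

*Proof.* Define $\tilde c(e)=c(e)$ for the edges of $Z^*$, and $\tilde c(e)=c(e)+2k$ for all other edges. Every short cycle uses an edge outside $Z^*$, so its $\tilde c$-cost is positive.

Among all closed walks of negative $\tilde c$-cost, choose one with the fewest edges and call it $C$. It exists because $\tilde c(Z^*)<0$. By minimality it is a cycle. It is long, and $c(C)<0$.

Assume that $C$ has more than $q$ edges, and write $C=x_0,\dots,x_\ell,x_0$. If $x_0,\dots,x_\ell$ is taut, take it as $P$. Its cost is less than two, and one edge closes it.

Otherwise, choose $s\le t<s'\le t'$ and $\rho$ violating tautness, with $t'-s$ minimal. Since the nodes $x_i$ are distinct, $\rho\ge1$. A common node of the two lenses gives
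$$d(x_s,x_{t'})\le2\rho\qquad\text{and}\qquad d(x_{s'},x_t)\le2\rho.$$
Let $P=x_t,\dots,x_{s'-1}$. It is taut by the choice of the violation, and it has $m\ge q\rho$ edges. It can be closed with at most $2\rho+1\le3m/q$ edges.

It remains to bound $c(P)$. Replace $x_s,\dots,x_{t'}$ in $C$ by a path with at most $2\rho$ edges. The new closed walk has fewer edges than $C$, so its $\tilde c$-cost is nonnegative. Therefore
$$c(x_s,\dots,x_{t'})\le\tilde c(x_s,\dots,x_{t'})<2\rho(2k+1).$$
We obtain $P$ from this subpath by deleting at most $3\rho$ edges, each of cost at least $-2$. Hence $c(P)\le(4k+8)\rho\le7km/q$. ∎

**Theorem 1.** *For every fixed $k\ge3$, Mean-$k$-DC has a deterministic PTAS. A factor $1+\varepsilon$ approximation takes $n^{O((k/\varepsilon)\log^2(k/\varepsilon))}$ arithmetic operations on numbers of polynomial length.*

*Proof.* The running time follows from Lemma 2. Consider the correct guesses. In the first case of Lemma 3, step 2 finds a long cycle of mean less than $\lambda$.

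In the second case, step 3 finds a path $P'$ matching $P$ and closes it with at most $3m/q$ edges. Since $P'$ is simple, every cycle of the decomposition uses one of the closing edges. So there are at most $3m/q$ cycles. Let $F$ be the collection of the long ones. Each closing edge costs at most one, and each short cycle costs more than $-2k$. Thus
$$c(F)\le(7k+3+6k)\,m/q\le14km/q.$$
By (1),
$$m\le\nu(P')+2w(P')=(1+2\lambda)\nu(P')+2c(P')\le5\nu(P')+14km/q.$$
Each short cycle has $\nu<k$, and $q\ge58k$. Therefore
$$\nu(F)\ge\nu(P')-\frac{3km}q\ge\frac m5-\frac{29km}{5q}\ge\frac m{10}.$$
So $F$ is nonempty, and one of its cycles has mean at most
$$\frac{w(F)}{\nu(F)}=\lambda+\frac{c(F)}{\nu(F)}\le\lambda+\frac{140k}q\le\mu+2\delta.$$
If all weights are zero, this cycle is optimal. Otherwise $\mu\ge1/2$, and $\mu+2\delta\le(1+\varepsilon)\mu$. ∎

**Corollary 1.** *For every fixed $k\ge3$, finding a long cycle of minimum mean in an undirected graph with nonnegative weights has a PTAS.*

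*Proof.* Replace each edge by two opposite directed edges of the same weight. Since $k\ge3$, the long cycles are the same. ∎

## 3 Approximation algorithms for cycle packings

Let $G=(V,E)$ be directed. We identify a $k$-cycle packing with the permutation $\pi$ of $V$ that maps each covered node to its successor and fixes all other nodes. Let $S$ be the set of covered nodes.

**The residual graph.** The graph $G_\pi$ has node set $V$. It has an edge $(\pi(u),v)$ whenever $v\ne\pi(u)$ and either $(u,v)\in E$ or $u=v$. An edge has weight one if it ends in $S$, and weight zero otherwise. Thus a cycle $Z$ of $G_\pi$ has mean $|V(Z)\cap S|/|V(Z)|$.

**Lemma 4.** *Given a long cycle $Z$ of $G_\pi$ with mean less than $1/k$, one can compute in polynomial time a $k$-cycle packing of $G$ that covers more than $|S|$ nodes.*

*Proof.* Let $j=|V(Z)\cap S|$. If $j=0$, then $Z$ is a long cycle of $G$ that avoids $S$, and we add it to the packing.

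Let $j\ge1$. View $Z$ as a cyclic permutation $\zeta$, and put $\pi'=\zeta\circ\pi$. For every $u$, either $\pi'(u)=u$ or $(u,\pi'(u))\in E$. Moreover, $\pi'$ permutes $S\cup V(Z)$.

Consider the orbits of $\pi'$ in this set. An orbit that avoids $V(Z)$ is a cycle of the old packing, so it is long. Every other orbit meets $V(Z)\cap S$, because $\pi'$ follows $Z$ on $V(Z)\setminus S$. Hence at most $j$ orbits have fewer than $k$ nodes. After discarding them, the number of covered nodes is at least
$$|S|+|V(Z)|-j-(k-1)j=|S|+|V(Z)|-kj>|S|.\qquad∎$$

**The algorithm.** Start with the empty packing. Apply Theorem 1 to $G_\pi$ with accuracy $\varepsilon/k$. If it returns a cycle of mean less than $1/k$, apply Lemma 4 and repeat. Otherwise, stop. There are at most $n$ improvements.

**Analysis.** When the algorithm stops, every long cycle $Z$ of $G_\pi$ satisfies
$$|V(Z)|\le(k+\varepsilon)\,|V(Z)\cap S|. \tag{6}$$
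Let $\pi^*$ be an optimal packing, and put $\zeta^*=\pi^*\circ\pi^{-1}$. Every orbit of $\zeta^*$ with at least two nodes is a cycle of $G_\pi$. So (6) holds for all orbits with at least $k$ nodes. It holds trivially for smaller orbits that meet $S$.

Outside $S$, the permutations $\zeta^*$ and $\pi^*$ agree. An orbit with fewer than $k$ nodes that avoids $S$ is therefore a fixed point of $\pi^*$, that is, an uncovered node. Summing (6) over all other orbits shows that $\pi^*$ covers at most $(k+\varepsilon)|S|$ nodes. Undirected graphs are handled as in Corollary 1.

**Theorem 2.** *For all fixed $k\ge3$ and $\varepsilon>0$, there are deterministic polynomial time factor $k+\varepsilon$ approximation algorithms for Max-$k$-DCP and Max-$k$-UCP.* ∎

**Corollary 2.** *Fix $k\ge3$ and $\varepsilon>0$. Given a directed or undirected graph that has a $k$-cycle cover, one can find in polynomial time disjoint long cycles that cover at least $n/(k+\varepsilon)$ nodes.* ∎

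## 4 Lower bounds

Both reductions use a version of the familiar exclusive-or gadget. A *link* is a bidirected path on $k$ nodes with ends $a$ and $b$. Other edges attach only at its ends. A long cycle that contains an inner node of a link *traverses* the whole link, either *forwards* from $a$ to $b$ or *backwards*.

### 4.1 NP-hardness of Mean-$k$-DC

We reduce from 3SAT. Take a formula with at least two clauses, and order the clauses cyclically. Create a private link for every occurrence of a literal, and a shared link for every pair of occurrences of complementary literals.

The *route* of an occurrence traverses its private link forwards, and then its shared links in some fixed order. Positive occurrences traverse shared links forwards, and negative occurrences traverse them backwards. Add the edges that join consecutive links of each route. Also add an edge from the last node of each route to the first node of each route of the next clause. Edges inside links have weight one, and the added edges have weight two.

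**Theorem 3.** *For every fixed $k\ge3$, it is NP-complete to decide whether a directed graph with weights one and two has a long cycle of mean at most $1+1/k$.*

*Proof.* Membership in NP is clear. A long cycle $Z$ cannot stay inside one link. Its edges of weight two, say $j$ of them, cut it into $j$ pieces, each contained in a link. So its mean is $1+j/|V(Z)|\ge1+1/k$. Equality holds exactly if every piece traverses a whole link.

In that case, $Z$ leaves every link along the route on which it entered. Hence it contains a complete route of every clause. It cannot contain the routes of two complementary occurrences, since these traverse a common link in opposite directions. So the formula is satisfiable.

Conversely, choose one true occurrence in each clause. Their routes are disjoint and form a long cycle of mean $1+1/k$. ∎

A mean greater than $1+1/k$ exceeds it by at least $1/(kn)$. Thus the scheme of Theorem 1 cannot be made fully polynomial unless P = NP.

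### 4.2 Nonapproximability of Max-$k$-DCP

We use a theorem of Petrank [16]. There are constants $\Delta$ and $\eta>0$ for which the following is NP-hard. Given an instance of 3-dimensional matching with three classes of $p$ elements, each element in at most $\Delta$ triples, distinguish whether it has a perfect matching or every matching has at most $(1-\eta)p$ triples.

We build a directed graph from such an instance.

- For each element $e$, create a directed path $D_e$ on $k$ nodes.
- For each triple $T$ and each $e\in T$, create a link with ends $a_{T,e}$ and $b_{T,e}$. Add an edge from the last node of $D_e$ to $a_{T,e}$, and an edge from $b_{T,e}$ to the first node of $D_e$.
- For each triple $T=(e_0,e_1,e_2)$, add the edges $(a_{T,e_i},b_{T,e_{i+1}})$, with indices modulo three.

The graph has $n\le3k(1+\Delta)p$ nodes.

**Theorem 4.** *There is a constant $\xi>0$ such that, for every fixed $k\ge3$, it is NP-hard to distinguish directed graphs with a $k$-cycle cover from those in which every $k$-cycle packing misses at least $\xi n$ nodes.*

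*Proof.* Suppose there is a perfect matching. For each of its triples $T$ and each $e\in T$, join $D_e$ and the link of $(T,e)$ into a cycle of length $2k$. For every other triple, traverse its three links backwards in one cycle of length $3k$. This is a $k$-cycle cover.

Conversely, take a packing that misses $u$ nodes. Each path $D_e$ is covered entirely or not at all, so at most $u/k$ of these paths are missed. A link that is not traversed has $k-2\ge k/3$ missed nodes, so there are at most $3u/k$ such links. Call a triple *intact* if all three of its links are traversed.

A cycle that traverses a link backwards next enters the $b$-end of the following link of the same triple. So the links of an intact triple are either all traversed backwards or all traversed forwards. A forward traversal of the link of $(T,e)$ is entered from $D_e$. Therefore the intact triples of the forward kind form a matching.

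Every covered path $D_e$ is followed by some node $a_{T,e}$. If $T$ is intact, it is of the forward kind. At most $9u/k$ elements lead to triples that are not intact. So the matching covers at least $3p-10u/k$ elements.

If every matching has at most $(1-\eta)p$ triples, then $u\ge3\eta kp/10\ge\xi n$ for $\xi=\eta/(10(1+\Delta))$. ∎

## 5 Conclusions and open problems

For fixed $k$, forbidding short cycles makes the directed minimum mean cycle problem NP-hard, but with nonnegative weights it still has a PTAS. This yields a factor $k+\varepsilon$ approximation for covering nodes by long cycles, and in directed graphs a PTAS for the covering problem is impossible unless P = NP.

Our bounds for Max-$k$-DCP do not match. The factor $k$ is lost only in Lemma 4, where one exchange may create many short cycles. We leave open whether a ratio independent of $k$ is possible, as it is for the relaxation with nonedges. It is also open whether Mean-$k$-DC has a scheme with running time $f(k,\varepsilon)\,n^{O(1)}$. Some dependence on $k$ is unavoidable, since for $k=n$ any approximation of either problem decides Hamiltonicity.
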